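# Stability and Low-Noise Optimality of Belief Propagation for Compressive Sensing with Regular and Spatially Coupled LDPC Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** When Kudekar and Pfister brought spatial coupling to compressive sensing, they conjectured that belief propagation (BP) on a sparse measurement matrix is stable whenever the sparsity lies below its noiseless threshold. The obstacle is that the messages are functions, and no finite-dimensional density evolution is available.

We prove the conjecture for regular and spatially coupled LDPC matrices with random ±1 weights and fixed variable degree at least three, in the limit of large block length. The signal is i.i.d., its large entries have a bounded density with finite fourth moment, the perturbations are Gaussian, and BP uses the true prior. If the measurements are noisy, more is true. At all sufficiently small noise levels BP attains exactly the minimum mean-square error, and its low-noise sensitivity is that of a decoder which knows the support. For the two-Gaussian signal model with exact measurements, sparsity $\epsilon$ and sampling ratio $\delta>\epsilon$, coupled matrices of large fixed degree bring this sensitivity arbitrarily close to $\delta(1-\delta)/(\delta-\epsilon)$. No matrix and no decoder can do better.

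## I. Introduction

This paper studies the effect of noise on BP reconstruction from sparse measurements. Kudekar and Pfister [1] showed by density evolution (DE) that spatial coupling improves the LM2 verification decoder of [4]. For the $(4,8)$ ensemble, the sparsity threshold rises from about $0.208$ to about $0.287$. That decoder needs exact measurements of an exactly sparse signal. The decoder of real interest was the full BP decoder of [3], which they could only simulate. They conjectured that it is stable below its own sparsity threshold [1, Sec. II-C], and left open how much it gains from coupling.

We answer both questions at low noise, for the i.i.d. signal model of Section II-A. We do not solve the DE equations. We show that their convergence without noise already determines their behavior under small noise.

### A. Regular and spatially coupled ensembles

Throughout, $3\le d_l<d_r$. We use three ensembles of graphs; see [1], [2] for details.

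- The regular $(d_l,d_r)$ ensemble.
- The $(d_l,d_r,L)$ ensemble, with $d_r=kd_l$ for an integer $k\ge2$. Variables occupy positions $1,\dots,L$. A variable at position $i$ has one edge to each check position $i,\dots,i+d_l-1$. A check has $k$ edges to each variable position that it meets.
- The $(d_l,d_r,L,w)$ ensemble, in which the edges from position $i$ are spread uniformly over check positions $i,\dots,i+w-1$.

For the coupled ensembles, the ratio of checks to variables tends to $d_l/d_r$ as $L\to\infty$. Let $\epsilon^{\rm BEC}$ be the iterative decoding threshold of an ensemble on the erasure channel. Let $\epsilon^{\rm MAP}$ be the MAP erasure threshold of the regular ensemble. It is proved in [2] that

$$\lim_{w\to\infty}\lim_{L\to\infty}\epsilon^{\rm BEC}(d_l,d_r,L,w)=\epsilon^{\rm MAP}(d_l,d_r),\tag{1}$$

and that $\epsilon^{\rm MAP}(d_l,d_r)\to d_l/d_r$ as the degrees grow in a fixed ratio.

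### B. Outline

Section II describes the model, reviews earlier work and sets up the analysis. Section III states and proves the three theorems. Section IV lists open questions.

## II. Compressed Sensing

### A. System Model

The $M\times N$ matrix $\Phi$ is obtained by putting independent uniform signs on the edges of a graph from one of the three ensembles. The signal and the measurements are

$$X_i=S_iU_i+\sqrt a\,\sigma Z_i,\qquad Y=\Phi X+\sqrt b\,\sigma W .$$

Here $S_i$ is Bernoulli$(\epsilon)$, and $U_i$ has a bounded density $f$ with finite fourth moment. The entries of $Z$ and $W$ are standard Gaussian, and all these variables are independent. Entry $i$ is *large* if $S_i=1$ and *small* otherwise. We also write $S$ for the set of large entries.

The constants $a,b\ge0$ are fixed, and $\sigma$ is the noise level. The case $a=0$ is a sparse signal observed in noise. The case $a=1$, $b=0$ with a centered Gaussian $f$ is the *two-Gaussian model* simulated in [1].

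Errors are measured per coordinate. Constants $C,c>0$ may depend on the ensemble and on $\epsilon,f,a,b$, but not on $\sigma$ or the number of iterations. We put $D=d_ld_r$.

### B. Message Passing Reconstruction

Most of what is known concerns dense matrices, for which the state of the decoder at each position is a scalar. Wu and Verdú [9] identified the information dimension as the threshold for stable reconstruction by optimal decoders. Following Krzakala et al. [7], Donoho, Javanmard and Montanari [8] reached that threshold with coupled Gaussian matrices and approximate message passing. Their theorem covers more general signals than ours. For our sparse signals and normalized columns, it bounds the low-noise sensitivity by $(4\delta-2\epsilon)/(\delta-\epsilon)$. The minimum error for Gaussian matrices was determined in [12], [13]. The optimality results for sparse systems in [10], [11] let the degrees tend to infinity, which again gives a scalar recursion.

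For fixed degrees and no noise, Shokrollahi and Wang [6] and Zhang and Pfister [5] showed that list message passing reaches the erasure threshold. The lower bound in Theorem 2 is the real-valued form of their result.

To prove optimality, we show that revealing the boundary of a deep computation tree does not help. This is a standard route, used for binary variables in [14], [15]. We also borrow Lück's observation that a nonsingular integer Gram matrix has determinant at least one [16], and a switching argument in the spirit of Karlin and McGregor [17].

### C. Analytical Setup

*1) Density evolution.* As $N\to\infty$, the neighborhood of a random variable node converges to a random tree. The *type* of a directed edge consists of its direction and the positions of its ends. The three ensembles have the following properties.

- **(T1)** There are finitely many types. Given the types of the edges leaving a node, the subtrees behind them are independent, with laws that depend only on the types.
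- **(T2)** Given an edge entering a check, with positive probability a second edge of the same type enters that check.

A *branch* is a variable, called its root, with a nonempty set of its checks and everything behind them. A *message branch* has $d_l-1$ checks at the root, and the *full tree* has $d_l$. Statements about branches are conditional on the edge types at the root, so there are finitely many cases.

A variable has depth $j$ if it is at distance $2j$ from the root. The *depth-$n$ data* consist of the signed tree and the measurements at distance less than $2n$. After $n$ iterations, BP computes the posterior law of the root given these data. When densities do not exist, we take this as its definition.

Let $e_n(\sigma)$ be the mean-square error of the posterior mean on a message branch, maximized over the type of the outgoing edge. It is nonincreasing in $n$. The *sparsity threshold of BP* is

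$$\epsilon^{\rm BP}=\sup\{\epsilon:\ e_n(0)\to0\text{ at every sparsity in }(0,\epsilon]\}.$$

Let $\mathrm{mse}_n(\sigma)\le e_n(\sigma)$ be the corresponding error on the full tree, and let $\mathrm{mse}^{\rm BP}=\lim_n\mathrm{mse}_n$. Then $\mathrm{mse}_n$ is the limit as $N\to\infty$ of the error after $n$ iterations on $\Phi$. By convention, the decoder outputs $0$ at the vanishing fraction of variables whose depth-$n$ neighborhood contains a cycle.

Given information $\mathcal F$, a *replica* $(X',S')$ is a conditionally independent sample from the posterior. Jointly with $\mathcal F$, it has the same law as $(X,S)$. If $\Delta=X-X'$ at the root, then the posterior mean has error $\frac12\mathbb E\Delta^2$.

*2) The oracle recursion.* Suppose $b>0$. Consider a decoder that knows $S$ and the values at depth $r$, and that puts a flat prior on the large entries. Its messages are Gaussian. In units of $\sigma^2$, their variances satisfy

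$$\tau_c=b+\sum_{u\text{ child of }c}v_u,\qquad \frac1{v_u}=\kappa_u+\sum_{c\text{ child of }u}\frac1{\tau_c},\tag{2}$$

with $v_u=0$ at depth $r$. Here $\kappa_u=0$ for a large entry and $\kappa_u=1/a\in(0,\infty]$ for a small one.

A check computes its mean $\mu_c$ by solving its equation for its parent. A variable has mean $v_u\sum_c\mu_c/\tau_c$. Let $m_r$ and $v^{(r)}$ be the mean and variance at the root. By induction, given the tree and $S$,

$$m_r-X\sim N(0,\sigma^2v^{(r)}).\tag{3}$$

All the variances increase with $r$. Their limits, denoted $v$ and $\tau$, satisfy (2) and could a priori be infinite. Let $\Xi=\mathbb Ev$ at the root of the full tree.

## III. Results

**Theorem 1.** *Consider any of the three ensembles with the model of Section II-A, and let $0<\epsilon<\epsilon^{\rm BP}$.*

*(i) Stability. For all $\sigma\ge0$ and $n\ge0$,*

$$\mathrm{mse}_n(\sigma)\le e_n(\sigma)\le C(\sigma^2+e^{-cn}).$$

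*(ii) Exact optimality. If $b>0$, there is $\sigma_*>0$ such that for every $0<\sigma<\sigma_*$,*

$$\lim_{N\to\infty}\frac1N\,\mathbb E\big\|X-\mathbb E[X\mid\Phi,Y]\big\|^2=\mathrm{mse}^{\rm BP}(\sigma).$$

*(iii) Oracle sensitivity. If $b>0$, then $\mathrm{mse}^{\rm BP}(\sigma)/\sigma^2\to\Xi<\infty$ as $\sigma\to0$. The optimal decoder that is told $S$ has the same limit, whether one takes the upper or the lower limit in $N$.*

The threshold in (i) is sharp. Noisy data can be simulated from noiseless data, so $\sqrt{e_n(0)}\le\sqrt{e_n(\sigma)}+\sqrt a\,\sigma$. Hence, at any sparsity where noiseless DE fails, $\lim_ne_n(\sigma)$ stays bounded away from zero as $\sigma\to0$.

**Theorem 2.** *For all three ensembles, $\epsilon^{\rm BP}\ge\epsilon^{\rm BEC}$. For the two coupled ensembles, $\limsup_{L\to\infty}\epsilon^{\rm BP}\le\epsilon^{\rm MAP}(d_l,d_r)$.*

By (1), the BP sparsity threshold of the $(d_l,d_r,L,w)$ ensemble therefore saturates to $\epsilon^{\rm MAP}$ as $L\to\infty$ and then $w\to\infty$. For degrees $(4,8)$ this is about $0.4977$.

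**Theorem 3.** *Consider the two-Gaussian model, and for $\epsilon<\delta<1$ put*

$$\Xi^*(\delta)=\frac{\delta(1-\delta)}{\delta-\epsilon}.$$

*(i) Every real matrix with $M\le\delta N$ rows, with every decoder, has error at least $(\Xi^*(\delta)-o(1))\sigma^2$ as $\sigma\to0$. The bound is uniform in $N$ and in the matrix.*

*(ii) Let $\delta'=(d_l-1)/(d_r-1)$. For any of the three ensembles with $\epsilon<\min(\epsilon^{\rm BP},\delta')$,*

$$\limsup_{\sigma\to0}\mathrm{mse}^{\rm BP}(\sigma)/\sigma^2\le\Xi^*(\delta').$$

*(iii) For every $\eta>0$, some $(d_l,d_r,L,w)$ ensemble with sampling ratio at most $\delta$ makes this upper limit at most $\Xi^*(\delta)+\eta$.*

Adding measurement noise cannot decrease $e_n$, so it suffices to prove Theorem 1 for $b>0$. From Lemma 2 to the end of Section III-C, we assume $b>0$ and $\epsilon<\epsilon^{\rm BP}$.

### A. The Oracle Recursion

**Lemma 1.** *At any sparsity where $e_n(0)\to0$, the submatrix $\Phi_S$ of large columns satisfies $\mathbb E\dim\ker\Phi_S=o(N)$.*

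*Proof.* Fix $\Phi$ and $S$. Let $P$ be the orthogonal projection onto the kernel, $\nu$ its rank, and $\mathcal D$ the total minimum squared error for $U_S$ given $\Phi_SU_S$. Observing $\Phi_SU_S$ is equivalent to observing $P^\perp U_S$. Comparing differential entropies with Gaussians gives, for every $s>0$,

$$-|S|\log\|f\|_\infty\le h(P^\perp U_S)+h(PU_S\mid P^\perp U_S)\le CN+\frac\nu2\log(2\pi s)+\frac{\mathcal D}{2s}.$$

The hypothesis gives $\mathbb E\mathcal D=o(N)$. Take expectations, divide by $N$, and let $N\to\infty$ and then $s\to0$. ∎

**Lemma 2.** *The limiting variances $v$ and $\tau$ have finite moments of all orders.*

*Proof.* We first show that they are finite almost surely. Small entries send variance at most $a$, which can be absorbed into $b$. By scaling, we may take $a=0$ and $b=1$ for this step.

Choose $\epsilon'\in(\epsilon,\epsilon^{\rm BP})$, and couple supports $S\subset S'$ of densities $\epsilon$ and $\epsilon'$, independently across coordinates. Fix $r$. Let $P_i$ be the squared distance from column $i$ to the span of the columns in $S\setminus\{i\}$ of depth less than $r$ from $i$.

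When the depth-$r$ neighborhood is a tree, $P_i$ is the precision of the least-squares estimate of $X_i$. Thus $P_i=\sum_{c\sim i}1/\tau_c^{(r)}$, which lies between a positive constant depending on $r$ and $d_l$. Otherwise we redefine $P_i=d_l^2$, an upper bound on every squared column norm.

Take a basis $I\subset S$ of the columns of $\Phi_S$, and extend it to a basis $I'\subset S'$ of those of $\Phi_{S'}$. Integrality and Gram–Schmidt give

$$1\le\det(\Phi_{I'}^{\mathsf T}\Phi_{I'})\le d_l^{2N}\prod_{i\in I'\setminus I}P_i .$$

The set $I'\setminus I$ lies in $S'\setminus S$ and omits at most $\dim\ker\Phi_{S'}$ of its elements. Also, $P_i$ is independent of the event $i\in S'\setminus S$. Take logarithms and expectations, and apply Lemma 1 at $\epsilon'$. On the full tree this gives

$$(\epsilon'-\epsilon)\,\mathbb E\log\sum_c\frac1{\tau^{(r)}_c}\ge-2\log d_l .$$

Let $r\to\infty$. By monotone convergence, almost surely some check sends the root a finite variance.

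Suppose that a message from a variable $u$ to a check $c$ were infinite with positive probability. On this event all other checks of $u$ send infinity. By (T1) and (T2), with positive probability $c$ also receives an infinite message on a second edge. Then every check of $u$ sends infinity, a contradiction. So all variances are finite.

Return to general $a$ and $b$. Let $z(s)$ be the maximum over types of $\Pr(v>s)$ for a message branch. Its root has at least two checks, and $v$ is at most the variance sent by either. Hence

$$z(d_rs)\le(d_rz(s))^2\qquad(s\ge b).$$

Choose $s\ge b$ with $d_r^2z(s)\le\frac12$. Then $z(d_r^js)\le2^{-2^j}$ for all $j$. This gives all moments for message branches, and (2) gives the rest. ∎

For a downward path $c_1,u_1,c_2,\dots,u_{\ell-1},c_\ell$, write $\tau_j,v_j$ for the variances sent by $c_j,u_j$, and put

$$Q=\prod_{j=1}^{\ell-1}\frac{v_j}{\tau_j}\cdot\frac{v_j}{\tau_{j+1}} .$$

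**Lemma 3.** *There is $\theta\in(0,1)$ such that, outside an event of probability at most $CD^{-2\ell}$, the sum of $Q$ over all such paths from a given $c_1$ is at most $\theta^{\ell-1}$. This holds both for the limiting variances and for those computed at any finite depth that contains the paths.*

*Proof.* By (2), the ratios $v_j/\tau_j$ sum to $1-b/\tau_j$ over the children of $c_j$. The ratios $v_j/\tau_{j+1}$ sum to at most $1$ over the children of $u_j$. Therefore

$$\sum Q\le\max_{\text{paths}}\ \prod_{j<\ell}(1-b/\tau_j).$$

The right side is largest for the limiting variances.

Fix a path and the types of the edges touching it. Since $d_l\ge3$, each $u_j$ has a child check off the path, whose variance bounds $v_j$. Substituting this bound in (2) gives $\tau_j\le\bar\tau_j$, where the $\bar\tau_j$ depend on disjoint subtrees and are independent.

By Lemma 2, there is $s>b$ with $\Pr(\bar\tau_j>s)\le D^{-6}/4$ in all cases. The probability that at least half of the $\bar\tau_j$ exceed $s$ is then at most $D^{-3(\ell-1)}$. There are at most $D^\ell$ paths, so $\theta=(1-b/s)^{1/2}$ works. ∎

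### B. Stability

Write $\rho^2=e_n(\sigma)+\sigma^2$, and assume $0<\rho\le1$. The first lemma shows that two more iterations improve the tail of the error.

**Lemma 4.** *Suppose that the root of a branch has at least two checks, and that $\mathcal F$ contains the depth-$(n+2)$ data. Then $\mathbb E|\Delta|^3\le C\rho^3$.*

*Proof.* Fix $t>0$. Estimate each depth-two variable by its posterior mean given the depth-$n$ data of its own branch. Each check above these variables solves its equation for its parent. By Chebyshev's inequality, the result is off by more than $t$ with probability at most $z=C\rho^2/t^2$. Given the types, the errors of distinct checks are independent.

Each depth-one variable takes the results of two child checks. It declares an erasure if they differ by more than $2t$, and otherwise forwards the first. It erases with probability at most $2z$. It forwards a value that is off by more than $3t$ with probability at most $z^2$.

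A check at the root erases if one of its children does, and otherwise solves for the root. The root uses an unerased result from two such checks. Both erase with probability at most $(2d_rz)^2$. The noise at either check exceeds $t$ in magnitude with probability at most $C\sigma^4/t^4$.

So the root is estimated to within $3d_rt$, except with probability $C\rho^4/t^4$. The same holds for the replica. Hence $\Pr(|\Delta|>6d_rt)\le C\rho^4/t^4$ for every $t$, and integration gives the claim. ∎

The next lemma imitates the oracle without its side information.

**Lemma 5.** *For any branch and any $r\ge1$, the depth-$(n+r)$ data determine an estimate $\hat x$ of the root and a guess $\hat S$ of the support at depths below $r$, with the following properties.*

*(a) $\Pr(\hat S\ne S)\le CD^r\sqrt\rho$.*

*(b) On $\{\hat S=S\}$ we have $\hat x=m_r+E_r$. Given the tree to depth $r$ and the support at depths below $r$, the variable $E_r$ has mean square at most $e_n\Gamma_r$.*

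*(c) $\Gamma_r$ depends only on this conditioning, not on $\sigma$ or $n$, and $\Gamma_r\to0$ in probability as $r\to\infty$.*

*Proof.* Let $\tilde X_u$ be the posterior mean of a non-root variable given the depth-$n$ data of its own branch. Estimate each variable of depth below $r$ by solving one child check with these values. The mean-square error is at most $C\rho^2$. Declare the variable large if the estimate exceeds $\sqrt\rho$ in magnitude. Chebyshev's inequality and the bound on $f$ give (a).

Compute $\hat x$ by the oracle recursion, using $\hat S$ in place of $S$ and $\tilde X_u$ in place of $X_u$ at depth $r$. Let $\gamma_u$ be the coefficient of such an $X_u$ in $m_r$, and put

$$E_r=\sum_u\gamma_u(\tilde X_u-X_u),\qquad\Gamma_r=\sum_u\gamma_u^2 .$$

The errors $\tilde X_u-X_u$ are conditionally independent and centered, with variance at most $e_n$. This proves (b).

Along the path to $u$, with the depth-$r$ variances and $v_0=v^{(r)}$,

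$$\gamma_u^2=\prod_{j=1}^r\Big(\frac{v_{j-1}}{\tau_j}\Big)^2=\frac{v_0^2\,Q}{\tau_1\tau_r}\le\frac{v_0\,Q}{b}.$$

Now (c) follows from Lemmas 2 and 3. ∎

*Proof of Theorem 1(i).* Let $\beta>0$. Choose $r\ge2$ with $\Pr(\Gamma_r>\beta)\le\beta$ for all branches. Then choose $\rho_0$ so that $\Pr(\hat S\ne S)\le\beta$ whenever $\rho\le\rho_0$. Let $\mathcal E$ be the union of these two events.

Take a message branch and a replica given the depth-$(n+r)$ data. If $\mathcal E$ holds for neither the signal nor the replica, use $\Delta^2\le2(X-\hat x)^2+2(X'-\hat x)^2$, together with (3) and Lemma 5(b). On the remaining event, use Hölder's inequality and Lemma 4. This gives

$$\mathbb E\Delta^2\le8(\sigma^2\,\mathbb Ev+\beta e_n)+C\rho^2(4\beta)^{1/3},$$

where $C$ does not depend on $\beta$ or $r$. For a small fixed $\beta$ we obtain

$$e_{n+r}\le\tfrac12e_n+C\sigma^2\qquad\text{whenever }e_n+\sigma^2\le\rho_0^2.\tag{4}$$

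It remains to enter this region. Choose $n_0$ with $e_{n_0}(0)<\rho_0^2/2$. The noiseless posterior mean can be approximated in $L^2$ by bounded continuous functions of the finitely many measurements involved. Applying these functions to the noisy data shows that $\limsup_{\sigma\to0}e_{n_0}(\sigma)\le e_{n_0}(0)$.

Thus, for $\sigma$ below some $\sigma_0>0$, inequality (4) applies for all $n\ge n_0$. Iterating it proves the claim. For $\sigma\ge\sigma_0$, use $e_n\le\operatorname{Var}X\le C\sigma^2$. ∎

### C. Optimality at Low Noise

*1) The posteriors are nearly Gaussian.* Put $n_\sigma=\lceil1/\sigma\rceil$. Call the information $\mathcal F$ about a branch *admissible* if it contains the depth-$n_\sigma$ data and is determined by the tree, $Y$, $S$ and the values $X_u$ at depths at least $n_\sigma$. Let $G$ be an independent standard Gaussian.

**Lemma 6.** *For each branch, the depth-$n_\sigma$ data determine an estimate $\hat x$ with the following properties as $\sigma\to0$. The error $\xi=(\hat x-X)/\sigma$ converges in law to $\sqrt v\,G$. Uniformly over admissible $\mathcal F$,*

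$$\mathbb E\,\big\|\Pr(X\in\cdot\mid\mathcal F)-N(\hat x,\sigma^2v)\big\|_{\rm TV}\to0 .$$

*Proof.* Fix $r$. Let $\mathcal G$ consist of the tree, $Y$, $S$ and all values at depths at least $r$. We first show that

$$\mathbb E\,\big\|\Pr(X\in\cdot\mid\mathcal G)-N(m_r,\sigma^2v^{(r)})\big\|_{\rm TV}\to0\qquad(\sigma\to0).\tag{5}$$

Condition on the tree, the support and the revealed values. The vector $A$ of unknown large entries is observed through a Gaussian linear model. This model has full column rank, because each variable can be solved from a child check, working upward. So there is a sufficient statistic $\hat A=A+\sigma G'$, where $G'$ is independent of $A$ and has a Gaussian law that does not depend on $\sigma$.

The density of $A$ tends in $L^1$ to a product of copies of $f$, and translation is continuous in $L^1$. Hence the law of $(\hat A,G')$ tends in total variation to a product law. The posterior of $A$ is therefore asymptotically the one given by a flat prior. The law of the small entries given $A$ and $Y$ does not depend on the prior of $A$. This proves (5).

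Apply Lemma 5 with $n=n_\sigma-r$. By Theorem 1(i), $e_n\le C\sigma^2$ for small $\sigma$, with $C$ independent of $r$. Let $\hat v$ be $v^{(r)}$ computed from $\hat S$. As $\sigma\to0$ and then $r\to\infty$, we have $(\hat x-m_r)/\sigma\to0$, $\Pr(\hat v\ne v^{(r)})\to0$ and $v^{(r)}\to v$, in probability.

The variance $v^{(r)}$ is bounded below by a positive constant, unless $a=0$ and the root is small. In that case the Gaussian laws are all the point mass at $0$ on $\{\hat S=S\}$. So, in this double limit, (5) also holds with $N(\hat x,\sigma^2\hat v)$.

That law is $\mathcal F$-measurable, and $\mathcal F\subset\mathcal G$. By convexity of total variation, we may replace $\mathcal G$ by $\mathcal F$. Finally, replace $\hat v$ by $v$ and let $r$ grow slowly as $\sigma\to0$. The limit of $\xi$ follows from (3). ∎

*Proof of Theorem 1(iii).* For admissible $\mathcal F$ on the full tree, Lemma 6 shows that $\Delta/\sigma$ converges in law to $\sqrt{2v}\,G$. Its third absolute moment is bounded, by Lemma 4 and part (i). Hence $\frac12\mathbb E\Delta^2/\sigma^2\to\Xi$, uniformly in $\mathcal F$.

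Taking $\mathcal F$ to be the depth-$n$ data, with $n\ge n_\sigma$, gives the claim for BP. Adding $S$ and the values at depth $n$ gives a lower bound for the decoder that knows $S$, and BP gives an upper bound. ∎

*2) The boundary is irrelevant.* Part (iii) compares errors only to first order. Part (ii) needs decay of correlations at a fixed $\sigma$, where the posterior is neither Gaussian nor log-concave.

*Proof of Theorem 1(ii).* Let $\mathrm{mse}_n^+$ be the error on the full tree given the depth-$n$ data and the values at depth $n$. Every limit point of the minimum error on $\Phi$ lies between $\mathrm{mse}_n^+$ and $\mathrm{mse}_n$. We show that their difference tends to zero.

*Step 1: reduction to a path.* Reveal the depth-$n$ variables one at a time, in lexicographic order. Let $\mathcal F_u$ be the information available just before $u$ is revealed. Orthogonality of martingale increments gives

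$$\mathrm{mse}_n-\mathrm{mse}^+_n=\mathbb E\sum_u\operatorname{Var}\big(\mathbb E[X\mid\mathcal F_u,X_u]\ \big|\ \mathcal F_u\big).\tag{6}$$

Fix $u$ and write $\mathcal F=\mathcal F_u$. Let $\ell$ be an integer to be chosen, and let $m=\lfloor(n-n_\sigma)/\ell\rfloor$. On the path to $u$, call the variables at depths $0,\ell,\dots,m\ell$ *junctions*, and denote their values by $T_0,\dots,T_m$. A *block* is the part of the path between consecutive junctions, with the branches hanging from it.

Given $\mathcal F$, the law of the junction values is proportional to

$$\prod_{i=0}^m\pi_i(dt_i)\prod_{i=1}^mK_i(t_{i-1},t_i)$$

for some measures $\pi_i$, where

$$K_i=\int\prod_c\exp\Big(-\frac{(Y_c-\sum_j\Phi_{cj}x_j)^2}{2b\sigma^2}\Big)\prod_j\nu_j(dx_j).\tag{7}$$

The first product is over the $\ell$ path checks of the block. The second is over their neighbors other than the two junctions, and $\nu_j$ is the posterior of $X_j$ given its off-path branch. Since $d_l\ge3$, each path variable has such a branch. The information in each of these branches is admissible.

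Put $\varphi(T_m)=\mathbb E[T_0\mid\mathcal F,T_m]$. By the Markov property, the term for $u$ in (6) is at most $V=\operatorname{Var}(\varphi(T_m)\mid\mathcal F)$.

*Step 2: switching replicas.* With a replica $T'$,

$$2V=\mathbb E\big[(T_0-T_0')(\varphi(T_m)-\varphi(T_m'))\mid\mathcal F\big].$$

Define

$$K_i^{=}=K_i(T_{i-1},T_i)K_i(T'_{i-1},T'_i),\qquad K_i^{\times}=K_i(T_{i-1},T'_i)K_i(T'_{i-1},T_i),$$

and let $\chi_i=|K_i^=-K_i^\times|/(K_i^=+K_i^\times)$.

The measure $\prod_i\pi_i\otimes\pi_i$ is invariant under exchanging $T_i$ with $T_i'$ for any set of indices. Encode such a set by signs $s_0,\dots,s_m$. The weight of block $i$ becomes $K_i^=$ or $K_i^\times$ according to $s_{i-1}s_i$, and the integrand is multiplied by $s_0s_m=\prod_is_{i-1}s_i$. Summing over the signs gives

$$2V\le\mathbb E\Big[|T_0-T_0'|\,|\varphi(T_m)-\varphi(T'_m)|\prod_i\chi_i\ \Big|\ \mathcal F\Big].$$

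By the Cauchy–Schwarz inequality,

$$V\le\tfrac12\,\mathbb E\Big[(T_0-T_0')^2\prod_i\chi_i^2\ \Big|\ \mathcal F\Big].\tag{8}$$

*Step 3: separating the replicas.* Let $\eta\in(0,1)$ and $B>1$ be constants to be chosen. Let $\xi_i$ be the normalized error of the estimate of $T_i$ that Lemma 6 provides from its off-path branch. Put

$$k_i(x,y)=K_i(T_{i-1}+\sigma x,\ T_i+\sigma y),\qquad \Lambda_i=\min\Big(1,\sup_{|x|,|y|\le2B}|\partial_x\partial_y\log k_i|\Big).$$

Let $\psi_i=(1+|\xi_i|)^2$ if $|\xi_i|\le B$, and $\psi_i=\eta^{-2}$ otherwise. Set $g_i=(\Lambda_i+\eta)\psi_{i-1}\psi_i$. Primes denote the same quantities with $T'$ in place of $T$. We claim that

$$\chi_i^2\le g_ig_i'.\tag{9}$$

If one of the four errors involved exceeds $B$ in magnitude, the right side is at least $1$. Otherwise, for $j=i-1,i$,

$$|T_j-T_j'|/\sigma\le\min\big(2B,\sqrt{\psi_j\psi_j'}\,\big).$$

Also, $\chi_i\le\min(1,|\log(K_i^=/K_i^\times)|)$, and this logarithm is the integral of $\partial_x\partial_y\log k_i$ over a rectangle. Hence $\chi_i\le\Lambda_i(\psi_{i-1}\psi_i\psi'_{i-1}\psi'_i)^{1/2}$. By symmetry, the same holds with $\Lambda_i'$. Multiplying the two bounds proves (9).

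Let $H=(1+T_0^2)\prod_ig_i$. Since $(x-y)^2\le(1+x^2)(1+y^2)$, equations (8) and (9) give

$$V\le\mathbb E[HH'\mid\mathcal F]\le\mathbb E[H^2\mid\mathcal F].$$

Only the true signal now appears.

Condition on the path and on the types and signs of the edges touching it. The junction values cancel from $k_i$, which depends only on the noise and the branches of block $i$. Thus the $\Lambda_i$ and the pairs $(T_i,\xi_i)$ are all independent. Since $\psi_0$ is bounded, $\psi_m\ge1$ and $\mathbb ET_0^4<\infty$, under this conditioning

$$\mathbb EV\le C_{B,\eta}\prod_{i=1}^m\mathbb E(\Lambda_i+\eta)^2\ \mathbb E\psi_i^4\qquad(\sigma\le1).\tag{10}$$

*Step 4: one block.* Fix $\ell$ and $B$, and let $\sigma\to0$. After centering at $X_j$ and dividing by $\sigma$, each $\nu_j$ in (7) is close in total variation to $N(\xi_j,v_j^{\rm off})$, by Lemma 6. Here $v_j^{\rm off}$ is the limiting variance of its branch.

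The rescaled integrand and its first and second derivatives in $(x,y)$ are bounded. Hence $k_i$ and these derivatives differ from their Gaussian versions by $o(1)$ in probability, uniformly in $(x,y)$. On the square $|x|,|y|\le2B$, the Gaussian version is bounded below in probability, because the noises, the $\xi_j$ and the $v_j^{\rm off}$ are tight. Its logarithm has the form

$$-\tfrac12p_0x^2-\tfrac12py^2\pm Jxy+\text{affine terms},\qquad0\le p\le1/b,\quad J\ge0,$$

where $J$ depends only on the variances. It follows that $\Lambda_i-\min(1,J)\to0$ in probability, uniformly in $n$, $u$ and $i$.

To bound $J$, integrate the Gaussian kernel in $y$ against $N(\mu,v_\ell)$, where $v_\ell$ is the limiting variance sent by the lower junction. Completing the square, the coefficient of $x\mu$ in the logarithm has magnitude $J/(1+pv_\ell)$. By the oracle recursion, it also has magnitude $\tau_1^{-1}\prod_{j<\ell}v_j/\tau_{j+1}$. Therefore

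$$J^2=(1+pv_\ell)^2\frac{Q}{\tau_1\tau_\ell}\le C(1+v_\ell)^2Q .$$

By Lemma 2, all the $v_\ell$ below a given first check are at most $\theta^{-\ell/4}$, except with probability $CD^{-2\ell}$. Sum over the at most $D^\ell$ blocks that begin with this check. Lemma 3 gives

$$\mathbb E\sum\min(1,J^2)\le C\theta^{\ell/2}+CD^{-\ell}.\tag{11}$$

*Step 5: choice of constants.* Let $C_0=2+\max\mathbb E(1+\sqrt v\,|G|)^8$, with the maximum over all branches. It is finite by Lemma 2. Put $\alpha=1/(16d_lC_0)$, and choose the constants in this order.

1. Choose $\ell$ so that (11) is at most $\alpha$.
2. Choose $\eta$ so that $D^\ell\eta^2\le\alpha$.
3. Choose $B$ so that $\Pr(\sqrt v\,|G|>B)\le\eta^8$ for all branches.
4. By Lemma 6 and Step 4, choose $\sigma_*\le1$ so that $\mathbb E\psi_i^4\le C_0$ and $\mathbb E\sum\Lambda_i^2\le2\alpha$ for $\sigma<\sigma_*$.

Now sum (10) over paths, one block at a time from the bottom, using (T1). A junction has at most $d_l$ child checks, so each block contributes a factor of at most $d_lC_0(4\alpha+2\alpha)<\frac12$. The last junction has at most $D^{n_\sigma+\ell}$ descendants at depth $n$. Thus

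$$\mathrm{mse}_n-\mathrm{mse}_n^+\le C_{B,\eta}\,D^{n_\sigma+\ell}\,2^{-m}.$$

For fixed $\sigma<\sigma_*$, this tends to zero as $n\to\infty$. ∎

### D. Phase Transition and Noise Sensitivity

*Proof of Theorem 2.* Let $\sigma=0$ and $\epsilon<\epsilon^{\rm BEC}$. Define a *candidate* for a variable recursively: solve one of its child checks, substituting for each child either $0$ or one of that child's candidates. There are finitely many candidates of depth at most $n$. Each equals $X_u$ plus a signed sum of other entries.

If $u$ is large, then almost surely no candidate is zero. Suppose that $u$ is small, and regard $S\cup\{u\}$ as erased. If $n$ rounds of erasure decoding recover $u$, then some candidate is zero. This happens with probability tending to one as $n\to\infty$.

So, for any fixed $r$, the support to depth $r$ can be identified with probability tending to one. Given the support, $r$ rounds of erasure decoding recover the root exactly, with probability tending to one as $r\to\infty$. Hence $\Pr(\Delta\ne0)\to0$, and the fourth moment assumption gives $e_n(0)\to0$.

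Now let $\epsilon>\epsilon^{\rm MAP}$. Run $t$ rounds of peeling on $S$. Let $N_t$ be the number of remaining variables and $M_t$ the number of checks adjacent to them. Then $\dim\ker\Phi_S\ge N_t-M_t$.

For the regular ensemble above $\epsilon^{\rm MAP}$, the Maxwell construction [18] gives $\lim_t\lim_N\mathbb E(N_t-M_t)/N>0$. Fix a large $t$. These are local counts, and away from its ends a coupled graph has the same local tree as the regular one. So the limit in $N$ is also positive for all large $L$. By Lemma 1, noiseless DE fails at $\epsilon$. ∎

*Proof of Theorem 3.* (i) Reveal $S$. The $X_i$ are then independent centered Gaussians with variances $s_i\in\{\sigma^2,\sigma_1^2\}$, where $\sigma_1^2=\mathbb EU^2+\sigma^2$. For estimating $X_i$, the measurements are equivalent to a scalar observation with Gaussian noise of some variance $t_i\in[0,\infty]$. This variance does not depend on $s_i$, and the error is $s_it_i/(s_i+t_i)$.

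The posterior covariance of $(X_i/\sqrt{s_i})_i$ is a projection of rank at least $N-M$. Taking its trace gives

$$\sum_i\frac{s_i}{s_i+t_i}\le\delta N.$$

Put $A(t)=\mathbb E[s/(s+t)]$ and $F(t)=\mathbb E[st/(s+t)]$, where $s$ has the law of $s_i$. Then

$$\frac{dF}{dA}=-\frac{\mathbb E[s^2/(s+t)^2]}{\mathbb E[s/(s+t)^2]} .$$

The ratio is a weighted mean of $\sigma^2$ and $\sigma_1^2$, and it increases with $t$. Since $A$ decreases with $t$, it follows that $F$ is a convex decreasing function of $A$.

By Jensen's inequality, the average error is at least $F(t^*)=\delta t^*$, where

$$\epsilon\frac{\sigma_1^2}{\sigma_1^2+t^*}+(1-\epsilon)\frac{\sigma^2}{\sigma^2+t^*}=\delta .$$

As $\sigma\to0$, we have $t^*/\sigma^2\to(1-\delta)/(\delta-\epsilon)$. This proves (i).

(ii) First take any $a\ge0$ and $b>0$. Let $\bar v$ be the maximum over types of $\mathbb Ev$ for a message branch. Then $\Xi\le\bar v$, and $\bar v$ is finite by Lemma 2. The variable update in (2) is concave and increasing in the $\tau_c$, which are independent of $\kappa_u$. Hence

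$$\bar v\le\epsilon t+(1-\epsilon)\frac{at}{a+t},\qquad t=\frac{b+(d_r-1)\bar v}{d_l-1}.\tag{12}$$

Set $a=1$ and let $b\downarrow0$, so that $\bar v$ decreases. In the limit $\bar v=\delta't$, and (12) gives $t\le(1-\delta')/(\delta'-\epsilon)$. The BP error with exact measurements is at most its error for any $b>0$. So Theorem 1(iii) gives the claim.

(iii) Choose a rational ratio $d_l/d_r$ slightly below $\delta$. Take the degrees so large that $\epsilon<\min(\delta',\epsilon^{\rm MAP})$ and $\Xi^*(\delta')\le\Xi^*(\delta)+\eta$. Then choose $w$ and $L$ by (1), with $L$ large enough that the sampling ratio is at most $\delta$. Apply Theorem 2 and part (ii). ∎

Inequality (12) also covers sparse signals in measurement noise. Normalizing the columns corresponds to $a=0$ and $b=d_l$. For $\epsilon<\min(\epsilon^{\rm BP},\delta')$, it gives

$$\Xi\le\frac{\epsilon d_l}{d_l-1-\epsilon(d_r-1)} .$$

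As the degrees grow with $d_l/d_r\to\delta$, this tends to $\epsilon\delta/(\delta-\epsilon)$. That is below the bound $(4\delta-2\epsilon)/(\delta-\epsilon)$ proved for dense coupled matrices in [8].

## IV. Discussion

For these ensembles, the noiseless threshold of BP is also its stability threshold, and coupling raises it to the MAP erasure threshold. The simulations in [1] used $\epsilon=0.1$. This is below the erasure threshold of every uncoupled regular ensemble tested there; the smallest, for degrees $(9,36)$, is about $0.12$. Uncoupled BP is therefore already stable at that sparsity, which is consistent with the small gains observed. At low noise, the gain from coupling appears between the uncoupled value of $\epsilon^{\rm BP}$ and $\epsilon^{\rm MAP}$.

Several questions remain.

1. Our constants, including $\sigma_*$, are not explicit and may depend on $L$. How small must the noise be at a given distance from the threshold?
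2. Parts (ii) and (iii) of Theorem 1 assume $b>0$, and Theorem 1 uses $d_l\ge3$ throughout. Can these assumptions be removed?
3. We analyzed exact BP with the true prior. Does stability persist up to the same threshold with quantized messages or a mismatched amplitude density?

## References

[1] S. Kudekar and H. D. Pfister, "The effect of spatial coupling on compressive sensing," *Proc. Allerton Conf.*, 2010. arXiv:1010.6020.

[2] S. Kudekar, T. Richardson and R. Urbanke, "Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[3] D. Baron, S. Sarvotham and R. G. Baraniuk, "Bayesian compressive sensing via belief propagation," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[4] M. Luby and M. Mitzenmacher, "Verification-based decoding for packet-based low-density parity-check codes," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

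[5] F. Zhang and H. D. Pfister, "Analysis of verification-based decoding on the q-ary symmetric channel for large q," *IEEE Trans. Inf. Theory*, vol. 57, 2011. arXiv:0806.3243.

[6] A. Shokrollahi and W. Wang, "Low-density parity-check codes with rates very close to the capacity of the q-ary symmetric channel for large q," *Proc. IEEE ISIT*, 2004.

[7] F. Krzakala, M. Mézard, F. Sausset, Y. Sun and L. Zdeborová, "Statistical-physics-based reconstruction in compressed sensing," *Phys. Rev. X*, vol. 2, 2012.

[8] D. L. Donoho, A. Javanmard and A. Montanari, "Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing," *IEEE Trans. Inf. Theory*, vol. 59, 2013. arXiv:1112.0708.

[9] Y. Wu and S. Verdú, "Optimal phase transitions in compressed sensing," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[10] A. Montanari and D. Tse, "Analysis of belief propagation for non-linear problems: The example of CDMA," *Proc. IEEE Inf. Theory Workshop*, 2006.

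[11] D. Guo and C.-C. Wang, "Multiuser detection of sparsely spread CDMA," *IEEE J. Sel. Areas Commun.*, vol. 26, 2008.

[12] J. Barbier, N. Macris, M. Dia and F. Krzakala, "Mutual information and optimality of approximate message-passing in random linear estimation," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[13] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[14] S. Kudekar and N. Macris, "Decay of correlations for sparse graph error correcting codes," *SIAM J. Discrete Math.*, vol. 25, 2011.

[15] E. Mossel, J. Neeman and A. Sly, "Belief propagation, robust reconstruction and optimal recovery of block models," *Ann. Appl. Probab.*, vol. 26, 2016.

[16] W. Lück, "Approximating $L^2$-invariants by their finite-dimensional analogues," *Geom. Funct. Anal.*, vol. 4, 1994.

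[17] S. Karlin and J. McGregor, "Coincidence probabilities," *Pacific J. Math.*, vol. 9, 1959.

[18] C. Méasson, A. Montanari and R. Urbanke, "Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding," *IEEE Trans. Inf. Theory*, vol. 54, 2008.
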